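\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bl}{\mathrm{bl}}

\title{Flow Shops with Fixed Non-Availability Intervals:\\
An Approximability Dichotomy for Every Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization in a flow shop with a fixed number $m\ge2$ of
machines that are unavailable during prescribed intervals. An interrupted
operation repeats a fixed fraction $\alpha\in[0,1]$ of its work, which covers
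the resumable, semi-resumable, and non-resumable models. The paper has three
main results. First, there is an efficient polynomial-time approximation scheme
(EPTAS) for one interval on the first or the second machine, and for
arbitrarily many resumable intervals on the first machine. Second, under any
bounds on the numbers of intervals per machine that allow more than this, no
ratio $2^{\poly(n)}$ is achievable for $n$ jobs unless
$\mathrm P=\mathrm{NP}$. Both statements hold for permutation schedules and for
general schedules. Third, the three-machine open shop with a single interval
cannot be approximated within any constant below $21/20$ unless
$\mathrm P=\mathrm{NP}$. The main tool is an algorithm that approximates any
fixed number of linear criteria, with a small additive error, over the
two-machine block sequences that meet a deadline exactly.
\end{abstract}

\section{Introduction}

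Production plans are often drawn up around a maintenance calendar that cannot
be changed. Each entry of the calendar removes one machine from service for a
known period, called a fixed non-availability interval. A plan that misses the
start of such an interval by one time unit may have to wait until its end. We
ask for which calendars a nearly optimal flow-shop schedule can still be
computed.

In a flow shop, each of $n$ jobs visits the machines $M_1,\ldots,M_m$ in this
order, and the makespan is to be minimized. Suppose first that the machines are
always available. Johnson's rule then solves the case $m=2$~\cite{Johnson}. For
$m\ge3$ the problem is strongly NP-hard~\cite{GJS}, but it has an approximation
scheme for each fixed $m$~\cite{Hall,JSS}.

Interruptions are described by a fixed rational number $\alpha\in[0,1]$,
following Lee~\cite{Lee99}. An interrupted operation continues when the
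interval ends, and it must repeat a fraction $\alpha$ of the processing it has
received since it last started or resumed. The model is \emph{resumable} for
$\alpha=0$, \emph{non-resumable} for $\alpha=1$, and \emph{semi-resumable} in
between. A \emph{pattern} is a vector $h=(h_1,\ldots,h_m)$ with entries in
$\{0,1,2,\ldots\}\cup\{\infty\}$. We write
\[
  Fm\mid h,\alpha\mid C_{\max}
\]
for the problem in which $M_i$ has at most $h_i$ intervals, whose endpoints are
part of the input. In a \emph{permutation schedule} all machines use the same
job order, while in a \emph{general schedule} the orders may differ. We treat
both versions.

Earlier approximation results concentrate on $m=2$. Lee proved NP-hardness for
one interval and gave constant-factor algorithms~\cite{Lee97,Lee99}. Kubiak et
al.\ showed that two intervals can already exclude every constant
ratio~\cite{Kubiak}. In the resumable model, Ng and Kovalyov found a fully
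polynomial scheme for one interval~\cite{NK}, and Hadda found a polynomial
scheme for several intervals on $M_1$~\cite{Hadda}. Kubzin, Potts, and
Strusevich gave a polynomial scheme for one interval in the semi-resumable
model~\cite{KPS}. Since $\alpha=1$ is the extreme case of that model, we do not
count the existence of a polynomial scheme for $m=2$ among our contributions.

The open-shop literature has a similar focus. Without intervals there is a
scheme for every fixed number of machines~\cite{SW}. With one interval, schemes
are known for two machines in the resumable~\cite{KSBS,LuOpen} and
non-resumable~\cite{Yuan} models. Negative results for several intervals appear
in~\cite{BSS}.

Our starting point is the work of Lu, Yuan, Liu, and Han~\cite{Source} on two
machines with one non-resumable interval on $M_2$. They gave a
$10/7$-approximation and a pseudopolynomial algorithm. They also excluded a
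fully polynomial scheme unless $\mathrm P=\mathrm{NP}$, although one exists
when the interval is on $M_1$~\cite{LuFirst}. Thus the location of the interval
affects approximability, and they raised the question of further intervals and
of intervals on both machines.

A new difficulty appears when $m\ge3$. Let $[s,t]$ be the interval on $M_2$,
and suppose that an optimal schedule finishes all work on $M_2$ by time $s$.
The usual schemes delay operations slightly and move a few small jobs to the
end. Here either step may cost $t-s$. For $m=2$ this case is harmless, because
Johnson's sequence is then optimal. For $m\ge3$ one has to approximate a
strongly NP-hard objective over the sequences whose two-machine makespan is at
most $s$, with no tolerance on $s$ and with no job left out. We are not aware
of an earlier scheme for this task. The scheme of Tong, Xu, and
Zhang~\cite{Tong} also respects a two-machine deadline, but it is allowed to
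reject jobs.

We use the customary terminology. A polynomial-time approximation scheme (PTAS)
achieves ratio $1+\varepsilon$ in polynomial time for each fixed
$\varepsilon\in(0,1]$. It is an EPTAS if it runs in time $O^*(f(\varepsilon))$
for some function $f$, and an FPTAS if $f$ is polynomial in $1/\varepsilon$.
Here $O^*(\cdot)$ hides a polynomial in the input length whose degree is an
absolute constant.

\medskip
\noindent\textbf{Our contributions.}
Fix $m\ge2$ and $\alpha$.

\begin{enumerate}[leftmargin=2.8em,label=\textbf{(C\arabic*)}]
\item The flow shop has a deterministic EPTAS when there is a single interval
and it lies on $M_1$ or $M_2$. It also has one when $\alpha=0$ and all
intervals lie on $M_1$ (Theorems~\ref{thm:guarantee} and~\ref{thm:time}).

\item For every pattern not covered by (C1), no ratio $2^{\poly(n)}$ is
achievable in polynomial time unless $\mathrm P=\mathrm{NP}$. This gives a
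dichotomy over all patterns (Theorem~\ref{thm:dichotomy}).

\item For the three-machine open shop with a single interval, no constant ratio
below $21/20$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$
(Theorem~\ref{thm:open}).
\end{enumerate}

The main result is (C1) with $m\ge3$ and the interval on $M_2$. Strong
NP-hardness rules out an FPTAS there unless $\mathrm P=\mathrm{NP}$. The
reductions behind (C2) are elementary and partly known, and their role is to
show that (C1) is complete. Result (C3) shows that (C1) depends on the
flow-shop structure. In the open shop it is trivial to test whether the machine
can finish before its interval, and there is a PTAS without the interval, yet
the combined problem has no PTAS.

Several ingredients come from earlier work. Dividing a schedule into time
windows goes back to Hall~\cite{Hall}, and Johnson cuts are used as
in~\cite{Source}. Giving up a cheap part of a solution to create slack is a
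familiar idea in packing problems; see, for example,~\cite{GMWZ}. Keeping one
solution per grid cell is standard in multicriteria approximation~\cite{PY}. We
also use a coloring theorem of Asinowski et al.~\cite{Asinowski}.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} expresses a two-machine deadline through prefix and
suffix constraints. Section~\ref{sec:packing} handles such constraints
algorithmically, and Section~\ref{sec:sequencing} applies the result to
sequencing. Section~\ref{sec:eptas} contains the EPTAS and
Section~\ref{sec:hard} the lower bounds. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} close the paper.

\section{Preliminaries and structural decomposition}
\label{sec:prelim}

Let $\J=[n]=\{1,\ldots,n\}$. Job $j$ has a positive integer processing time
$p_{ij}$ on $M_i$, and $P$ is the sum of all processing times. For numbers
$x_j$ and a set $S$, write $x(S)=\sum_{j\in S}x_j$. A \emph{range} is a
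possibly empty set of consecutive indices.

The rest of this section concerns two machines without intervals, processing
times $a_j,b_j\ge0$, and a deadline $s\ge0$. Job $j$ is \emph{early} if
$a_j\le b_j$ and \emph{late} otherwise. Number the jobs in Johnson order: first
the early jobs by nondecreasing $a_j$, then the late jobs by nonincreasing
$b_j$. Put
\[
  r_j=\min\{a_j,b_j\},\qquad d_j=|a_j-b_j|.
\]
The sequence $r_1,\ldots,r_n$ is first nondecreasing and then nonincreasing.

In any job sequence, the \emph{cut} at a job $q$ is the $a$-load up to and
including $q$ plus the $b$-load from $q$ onward. The makespan is the largest
cut. An \emph{assignment} $\beta:\J\to[K]$ distributes the jobs among $K$
\emph{blocks}. Its sequence lists the blocks in order, each in Johnson order.
The assignment is \emph{on time} if this sequence has makespan at most $s$.

\begin{lemma}\label{lem:sort}
Sorting a consecutive part of a sequence into Johnson order does not increase
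the two-machine makespan.
\end{lemma}

\begin{proof}
Cuts outside the part do not change. The largest cut inside it is a constant
plus the makespan of the part alone, which Johnson's order
minimizes~\cite{Johnson}.
\end{proof}

A \emph{slot} is a pair $(i,q)\in[K]\times\J$, and slots are ordered
lexicographically. Job $j$ \emph{occupies} the slot $(\beta(j),j)$. An early
job \emph{covers} its own slot and all earlier slots. A late job covers its own
slot and all later slots. Define
\[
  \Psi_\beta(i,q)=r_q+r(\J)+\sum_{j\text{ covers }(i,q)}d_j,
\]
and call $(i,q)$ \emph{open} if $\Psi_\beta(i,q)\le s$. If $q$ occupies
$(i,q)$, then the jobs before $q$ contribute $a_j$ to this expression, the jobs
after $q$ contribute $b_j$, and $q$ contributes $a_q+b_q$. The value is
therefore the cut at $q$. Hence $\beta$ is on time exactly when all occupied
slots are open.

\begin{lemma}\label{lem:threshold}
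If $\beta$ is on time, there are numbers $\tau_1,\ldots,\tau_K$ such that
$(i,q)$ is open if and only if $r_q\le\tau_i$.
\end{lemma}

\begin{proof}
A job outside block $i$ covers all slots of that block or none. Let $\tau_i$ be
$s-r(\J)$ minus the $d$-load of the outside jobs that cover them. Clearly an
open slot $(i,q)$ has $r_q\le\tau_i$.

Conversely, let $r_q\le\tau_i$. If no job of block $i$ covers $(i,q)$, the slot
is open. Otherwise, suppose that $q$ is early. The jobs of block $i$ that cover
$(i,q)$ are its early jobs $j\ge q$. Let $q'$ be the first of them. The same
jobs cover $(i,q)$ and $(i,q')$, and $r_q\le r_{q'}$. Thus
$\Psi_\beta(i,q)\le\Psi_\beta(i,q')\le s$. If $q$ is late, use the last late
job $q'\le q$ of block $i$ instead.
\end{proof}

A \emph{frame} is a set $O$ of slots that contains at least one slot $(i,j)$
for every job $j$. An assignment \emph{fits} $O$ if it occupies only slots of
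$O$ and all slots of $O$ are open. Such an assignment is on time. The
\emph{home} $\eta_O(j)$ is the smallest $i$ with $(i,j)\in O$ if $j$ is early,
and the largest such $i$ if $j$ is late. For an assignment $\beta$ that
occupies only slots of $O$, the \emph{displacement sets} are
\[
  S_{fg}=\{j:\eta_O(j)=f,\ \beta(j)=g\}\qquad(f\ne g).
\]
Define ranges $A_{fg}(i,q)$ by the following table.
\[
\begin{array}{c|cccc}
 & i=f & i\text{ strictly between }f\text{ and }g & i=g & \text{other }i\\ \hline
 f<g & [1,q-1] & \J & [q,n] & \varnothing\\
 f>g & [q+1,n] & \J & [1,q] & \varnothing
\end{array}
\]
For any family $\mathbf S=(S_{fg})$ of job sets, put
$X_{\mathbf S}(i,q)=\sum_{f\ne g}d\bigl(S_{fg}\cap A_{fg}(i,q)\bigr)$.

\begin{lemma}\label{lem:excess}
If $\beta$ occupies only slots of $O$ and has displacement sets $\mathbf S$,
then $\Psi_\beta=\Psi_{\eta_O}+X_{\mathbf S}$. In particular,
$\Psi_{\eta_O}\le\Psi_{\eta_{O'}}$ for every frame $O'\subseteq O$.
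\end{lemma}

\begin{proof}
Let $j\in S_{fg}$. If $f<g$, then $j$ is early. It covers all slots that it
covers at home, and in addition the slots with $(f,j)<(i,q)\le(g,j)$. If $f>g$,
then $j$ is late, and the additional slots are those with
$(g,j)\le(i,q)<(f,j)$. In both cases the condition says $j\in A_{fg}(i,q)$. For
the last claim, take $\beta=\eta_{O'}$.
\end{proof}

Thus sending a job home never closes a slot. This operation will take the place
of postponing a job to the end of the schedule.

\section{Packing under exact prefix and suffix constraints}
\label{sec:packing}

Consider items $1,\ldots,n$ with sizes $d_j\ge0$ and weights $w_j\ge0$, and let
$W$ be the total weight. Sizes enter constraints that must hold exactly.
Weights measure the loss incurred by changing the decision for an item. After
adding items of size and weight zero, assume $n=2^H$ with $H\ge2$. The
\emph{nodes} are the ranges of the complete binary tree on $[n]$. Every range
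is the disjoint union of the maximal nodes contained in it, and there are at
most $2H$ of them.

\subsection{Creating slack in every range}

A bottomless rectangle is a set $[x_1,x_2]\times(-\infty,y]$. Asinowski et
al.~\cite[Corollary~4.1]{Asinowski} proved that every finite planar point set
with distinct coordinates has a $k$-coloring in which each bottomless rectangle
containing at least $3k-2$ points contains all colors. Below, ties between
sizes are broken by index.

\begin{lemma}\label{lem:color}
Let $S\subseteq[n]$, let $k\ge1$ be an integer, and put $T=3k$. There is a set
$Z\subseteq S$ with $w(Z)\le W/k$ such that, for every range $A$, the items of
$S\cap A$ other than the $T$ largest have total size at most $T\,d(Z\cap A)$.
\end{lemma}

\begin{proof}
Represent $j\in S$ by the point whose coordinates are $j$ and the rank of $j$
in order of decreasing size. Color these points as above, and let $Z$ be a
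color class of least weight. Let $e_1\ge e_2\ge\cdots$ be the sizes in
$S\cap A$. If $iT\le|S\cap A|$, then the $iT$ largest items of $S\cap A$ are
the points of a bottomless rectangle. Vertical lines split it into $i$
bottomless rectangles with $T$ points each. Hence the $i$th largest item of
$Z\cap A$ exists and has size at least $e_{iT}$. Therefore
$\sum_{x>T}e_x\le T\sum_i e_{iT}\le T\,d(Z\cap A)$.
\end{proof}

The next lemma replaces the exponentially many possible loads of a range by a
short list. The index $\rho$ leaves room for repeated rounding.

\begin{lemma}\label{lem:compress}
Given an integer $k\ge1$, one can compute for every range $A$ a set $Y(A)$ of
$(kH)^{O(k)}$ nonnegative rationals, in time $O^*((kH)^{O(k)})$, with the
following property. For every $S\subseteq[n]$ there are a set $R\subseteq S$
with $w(S\setminus R)\le2W/k$ and numbers $y_\rho(A)\in Y(A)$, for
$\rho=0,\ldots,2H$, such that
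\begin{align}
 d(R\cap A)\le y_\rho(A)&\le d(S\cap A),\label{eq:sandwich}\\
 y_{\rho}(A)+y_{\rho'}(A')&\le y_{\rho''}(A\cup A').\label{eq:super}
\end{align}
Inequality~\eqref{eq:super} holds whenever $A$ and $A'$ are disjoint ranges
whose union is a range and $\rho,\rho'<\rho''$.
\end{lemma}

\begin{proof}
Put $T=3k$, $Q=k(H+1)$, and $N=2H+1$.

\smallskip\noindent\emph{Step 1: the lists.}
An item $j$ of a node $I$ is \emph{heavy in $I$} if $w_j>w(I)/(2Q)$, and
\emph{light in $I$} otherwise. Scan the light items by nondecreasing size and
form groups, closing a group as soon as its weight exceeds $w(I)/(2Q)$. There
are at most $2Q$ groups, each of weight at most $w(I)/Q$. Let $\Gamma(I)$
consist of the heavy items and the first item of each group. For a range $A$,
let $\Gamma(A)$ be the union of $\Gamma(I)$ over its maximal nodes. Then
$|\Gamma(A)|\le8HQ$. Let $Y(A)$ consist of $0$ and all numbers
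\[
  d(F)+\frac{i\,2^e d_j}{N},
\]
where $F\subseteq\Gamma(A)$, $|F|\le T$, $j\in\Gamma(A)$, and $e,i$ are
integers with $0\le e\le H+1$ and $0\le i\le2(T+1)N$. The bounds on size and
time follow.

\smallskip\noindent\emph{Step 2: the set $R$.}
Start with $S$ and visit the nodes from the root downward. If the current set
has no item that is light in $I$, put $\theta_I=0$. Otherwise take the last
group of $I$ that meets the current set, delete its members from the set, and
let $\theta_I$ be the size of the first item of that group. Let $S'$ be the
final set. Each of the $H+1$ levels loses weight at most $W/Q$, so
$w(S\setminus S')\le W/k$. Three facts hold.
\begin{enumerate}[label=(\alph*),nosep]
\item An item that is light in $I$ and survives the visit to $I$ has size at
most $\theta_I$, since it lies in an earlier group.
\item If $I'\subset I$, then $\theta_{I'}\le\theta_I$. Indeed, if
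$\theta_{I'}>0$, the visit to $I'$ deletes an item of size at least
$\theta_{I'}$ that is light in $I'$. This item is also light in $I$, so (a)
applies.
\item For every range $A$, we have
$\sum_{I\subseteq A}\theta_I\le d((S\setminus S')\cap A)$, since different
visits delete different items.
\end{enumerate}
Apply Lemma~\ref{lem:color} to $S'$ to obtain $Z$, and put $R=S'\setminus Z$.
Then $w(S\setminus R)\le2W/k$. Define
\[
  z(A)=d(Z\cap A)+\sum_{\text{nodes }I\subseteq A}\theta_I .
\]
By (c), $d(R\cap A)+z(A)\le d(S\cap A)$. Also
$z(A)+z(A')\le z(A\cup A')$ for ranges as in~\eqref{eq:super}. Both
\eqref{eq:sandwich} and~\eqref{eq:super} therefore follow once we find
$y_\rho(A)\in Y(A)$ with
\begin{equation}\label{eq:window}
 d(R\cap A)+\frac{\rho}{N}z(A)\le y_\rho(A)\le d(R\cap A)+\frac{\rho+1}{N}z(A).
\end{equation}

\smallskip\noindent\emph{Step 3: the numbers $y_\rho(A)$.}
Let $F$ consist of those among the $T$ largest items of $S'\cap A$ that belong
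to $R\cap\Gamma(A)$. An item of $S'\cap A$ outside $\Gamma(A)$ is light in its
maximal node, so by (a) its size is at most $\sum_{I\subseteq A}\theta_I$.
Together with Lemma~\ref{lem:color}, this gives
\[
  0\le d(R\cap A)-d(F)\le T z(A).
\]
If $z(A)=0$, take $y_\rho(A)=d(F)$.

Otherwise, view $z(A)$ as a sum of at most $3n$ terms $d_j$ and $\theta_I$. By
(a) and (b), the largest term equals either $\theta_I$ for a maximal node $I$
or the size of a heavy item of such a node. It is thus $d_j$ for some
$j\in\Gamma(A)$. Hence some $u=2^ed_j$ with $0\le e\le H+1$ satisfies
$u\le z(A)<2u$. Let $i\ge0$ be the least integer for which $d(F)+iu/N$ reaches
the lower bound in~\eqref{eq:window}. This number also obeys the upper bound,
because $u\le z(A)$. Finally, $iu/N\le(T+1)z(A)$ gives $i\le2(T+1)N$, so the
number lies in $Y(A)$.
\end{proof}

\subsection{A dynamic program on the tree}

A \emph{packing instance} has weighted items as above and at most $C$
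resources, where $C\ge1$. Item $j$ has size $d^c_j\ge0$ for resource $c$. It
has a list of \emph{options}, each of which uses a subset of the resources and
has a cost vector in $[0,w_j]^D$. At least one option, called \emph{null}, uses
no resource. A \emph{selection} chooses one option per item, and its cost is
the sum of the chosen vectors. The \emph{usage} of $c$ on a range is the total
$d^c$-size of the items in the range whose option uses $c$.

For every index $q$ there is a polynomial-time \emph{test}. Its arguments are
the usages of all resources on $[1,q-1]$, $\{q\}$, and $[q+1,n]$. A test that
is passed must remain passed when arguments decrease. A selection is
\emph{valid} if it passes all tests.

A \emph{$\delta$-cover} of a family of selections is a subfamily such that each
cost vector of the family is within $\delta W$, in every coordinate, of a cost
vector of the subfamily. Throughout, $0<\delta\le1$.

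\begin{theorem}\label{thm:packing}
A $\delta$-cover of the valid selections can be computed in time
$O^*(2^{\poly(C,D,1/\delta)})$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:compress} to each resource $c$ with
$k=\lceil4C/\delta\rceil$, obtaining lists $Y_c$. For a node $I$, let $I^-$ and
$I^+$ be the ranges of all indices before and after $I$. A \emph{signature} of
$I$ is a triple $(u,v,u')$ of vectors with $u_c\in Y_c(I^-)$, $v_c\in Y_c(I)$,
and $u'_c\in Y_c(I^+)$. Signatures $(u_1,v_1,u_1')$ and $(u_2,v_2,u_2')$ of the
left and right child are \emph{compatible} with it if, coordinatewise,
\[
 v\ge v_1+v_2,\quad u_1\ge u,\quad u_2\ge u+v_1,\quad
 u_2'\ge u',\quad u_1'\ge u'+v_2 .
\]

For every node and signature we build a table of selections for the items of
that node. At a leaf $q$, the table is empty if the signature fails the test at
$q$. Otherwise it lists the options whose usage is at most $v$. At an inner
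node $I$, combine entries of the two children in all possible ways, over all
compatible signatures. Then keep one combination in each cell of a cost grid of
mesh $\delta w(I)/(2H)$. If $w(I)=0$, keep just one combination. The output is
the union of the tables at the root.

\smallskip\noindent\emph{Validity.}
An output selection is derived from compatible signatures at all nodes. By
induction from the leaves, $v$ bounds its usage on $I$. By induction from the
root, $u$ and $u'$ bound its usage on $I^-$ and $I^+$. The leaf signatures pass
their tests, so the selection does as well.

\smallskip\noindent\emph{Accuracy.}
Take a valid selection $\lambda$, and let $S_c$ be the set of items that use
$c$. Lemma~\ref{lem:compress} gives sets $R_c$ and numbers $y^c_\rho(A)$. Let
$\lambda'$ arise by switching all items of $\bigcup_c(S_c\setminus R_c)$ to a
null option. This changes each cost coordinate by at most $2CW/k\le\delta W/2$.
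In $\lambda'$, only items of $R_c$ use $c$.

Give each node $I$ of depth $e$ the signature
\[
 u_c=y^c_{H+e}(I^-),\qquad v_c=y^c_{H-e}(I),\qquad u'_c=y^c_{H+e}(I^+).
\]
These signatures are compatible by~\eqref{eq:super}. By the upper bound
in~\eqref{eq:sandwich}, the leaf signatures pass their tests. By the lower
bound, their tables contain the options of $\lambda'$. Induction now shows that
the table of $I$ with this signature has an entry whose cost is within
$(H-e)\delta w(I)/(2H)$ of the cost of $\lambda'$ on $I$. At the root this
error is $\delta W/2$.

\smallskip\noindent\emph{Running time.}
A node has $(kH)^{O(kC)}$ signatures, and an inner table has at most
$(2H/\delta+1)^D$ entries. For every integer $x\ge1$,
\begin{equation}\label{eq:log}
  H^x\le x!\exp(H)\le x!\,n^2 ,
\end{equation}
which yields the stated bound.
\end{proof}

\section{Sequencing under an exact two-machine deadline}
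\label{sec:sequencing}

We return to Section~\ref{sec:prelim} and give the jobs weights $w_j\ge0$ of
total $W$. By Lemma~\ref{lem:excess}, fitting a given frame is a packing
problem. Lemma~\ref{lem:threshold} leaves $n^{O(K)}$ frames to try, which would
suffice for a PTAS. For an EPTAS we need a shorter list.

\begin{lemma}\label{lem:frames}
In time $O^*(2^{\poly(K,1/\delta)})$ one can compute a list of frames such that
every on-time assignment can be made to fit one of them by reassigning jobs of
total weight at most $\delta W$.
\end{lemma}

\begin{proof}
Cut $\J$ greedily into ranges, called \emph{segments}, each of which is a
single job or has weight at most $\delta W/(4K)$. Two consecutive segments
together exceed this weight, so there are $O(K/\delta)$ segments. Compute the
lists $Y$ of Lemma~\ref{lem:compress} for the sizes $d_j$ and
$k=\lceil4K^2/\delta\rceil$.

Enumerate all ways of making the following choices. Declare at most $2K$
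segments \emph{mixed}. For every other segment, choose a nonempty set of
blocks. For every mixed segment $G$ and every block $i$, choose a number
$x(i,G)$ that is a sum of one element from each list $Y(A_{fg}(i,\min G))$,
$f\ne g$. There are $2^{O(K^2/\delta)}(kH)^{O(kK^4)}$ choices, which is within
the time bound by~\eqref{eq:log}.

For each choice, start with the frame $O$ in which a job of a mixed segment has
all $K$ slots and any other job has the slots chosen for its segment. As long
as some $(i,q)\in O$, with $q$ in a mixed segment $G$, satisfies
\[
  \Psi_{\eta_O}(i,q)+x(i,G)>s,
\]
delete this slot and recompute the homes. Abandon the choice if a job loses all
its slots. Otherwise add the final frame to the list.

Now let $\beta^*$ be on time, and let $O^*$ be its set of open slots. By
Lemma~\ref{lem:threshold} and the shape of $r_1,\ldots,r_n$, the set
$\{q:(i,q)\notin O^*\}$ is a range for each $i$. Hence $\{i:(i,q)\in O^*\}$
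changes at most $2K$ times as $q$ increases. Declare mixed the segments on
which it is not constant, and choose its constant value on the others. No mixed
segment is a single job, so their union $M$ has weight at most $\delta W/2$.

Let $\mathbf S$ be the displacement sets of $\beta^*$ relative to $O^*$, with
the jobs of $M$ removed. By Lemma~\ref{lem:excess}, every frame
$O\supseteq O^*$ satisfies
\begin{equation}\label{eq:invariant}
  \Psi_{\eta_O}(i,q)+X_{\mathbf S}(i,q)\le\Psi_{\beta^*}(i,q)\le s
  \qquad\text{for all }(i,q)\in O^*.
\end{equation}
Apply Lemma~\ref{lem:compress} to each $S_{fg}$, obtaining $R_{fg}$ and numbers
$y^{fg}_\rho$. The total weight removed is at most $2K^2W/k\le\delta W/2$.
Choose $x(i,G)=\sum_{f\ne g}y^{fg}_0(A_{fg}(i,\min G))$. The sets $S_{fg}$
avoid every mixed segment $G$, so $X_{\mathbf S}(i,q)$ and $X_{\mathbf R}(i,q)$
are constant for $q\in G$. Therefore~\eqref{eq:sandwich} gives
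\begin{equation}\label{eq:x}
  X_{\mathbf R}(i,q)\le x(i,G)\le X_{\mathbf S}(i,q)\qquad(q\in G).
\end{equation}

For these choices the initial frame contains $O^*$. By~\eqref{eq:invariant}
and~\eqref{eq:x}, no slot of $O^*$ is ever deleted. The final frame $O$ thus
contains $O^*$ and agrees with it on the jobs outside $M$. Let $\beta$ put the
jobs of $R_{fg}$ in block $g$ and every other job $j$ in block $\eta_O(j)$. It
occupies only slots of $O$ and differs from $\beta^*$ on weight at most
$\delta W$. Moreover, $\Psi_\beta=\Psi_{\eta_O}+X_{\mathbf R}$. A slot
$(i,q)\in O$ with $q\notin M$ is open by~\eqref{eq:invariant}. One with
$q\in M$ is open by~\eqref{eq:x} and the stopping rule. Hence $\beta$ fits $O$.
\end{proof}

In the application, a job also carries information about the later machines.
Let $\Lab$ be a set of \emph{labels}, and let $\bl:\Lab\to[K]\cup\{\infty\}$ be
a map whose image contains $[K]$. Giving label $\ell$ to job $j$ costs a
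prescribed vector in $[0,w_j]^D$. A labeling $\lambda:\J\to\Lab$ is \emph{on
time} if the jobs with $\bl(\lambda(j))<\infty$, placed in these blocks, have
two-machine makespan at most $s$. We do not assume that a label with
$\bl(\ell)=\infty$ exists.

\begin{theorem}[Sequencing theorem]\label{thm:sequencing}
A $\delta$-cover of the on-time labelings can be computed in time
$O^*(2^{\poly(K,D,1/\delta)})$.
\end{theorem}

\begin{proof}
\emph{Case 1: every label has a finite block.}
Apply Lemma~\ref{lem:frames} with $\delta/2$. For each listed frame $O$, form a
packing instance whose resources are the pairs $(f,g)$ with $f\ne g$, all with
sizes $d_j$. The options of $j$ are the labels $\ell$ with
$(\bl(\ell),j)\in O$. Such an option is null if $\bl(\ell)=\eta_O(j)$, and it
uses resource $(\eta_O(j),\bl(\ell))$ otherwise. The test at $q$ requires
$\Psi_{\eta_O}(i,q)+X_{\mathbf S}(i,q)\le s$ for all $i$ with $(i,q)\in O$,
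where $S_{fg}$ is the set of jobs using $(f,g)$. Each $A_{fg}(i,q)$ is a union
of some of $[1,q-1]$, $\{q\}$, and $[q+1,n]$, so this test has the permitted
form.

By Lemma~\ref{lem:excess}, the valid selections are the labelings whose
assignment fits $O$. Compute a $(\delta/2)$-cover of them by
Theorem~\ref{thm:packing}, and output the union over all frames. An on-time
labeling becomes valid for some frame after relabeling jobs of weight at most
$\delta W/2$. This changes each cost coordinate by at most $\delta W/2$, so the
union is a $\delta$-cover.

\smallskip\noindent\emph{Case 2: some label has block $\infty$.}
Such labels serve as null options. A label of block $i$ uses two resources
belonging to that block, with sizes $a_j$ and $b_j$. Write $B_i$ for the jobs
in block $i$. The test at $q$ requires, for all $i$,
\[
 \sum_{g<i}a(B_g)+a(B_i\cap[1,q])+b(B_i\cap[q,n])+\sum_{g>i}b(B_g)\le s.
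\]
If $q\in B_i$, the left side is the cut at $q$. Otherwise it is the $a$-load of
a prefix of the sequence plus the $b$-load of the remaining suffix, which is at
most the makespan. Thus the valid selections are the on-time labelings, and
Theorem~\ref{thm:packing} applies directly.
\end{proof}

\section{An efficient approximation scheme}
\label{sec:eptas}

We treat two settings together. In \emph{Setting~A}, there is one interval
$[s,t]$, it lies on $M_\nu$ with $\nu\in\{1,2\}$, and $\alpha$ is arbitrary. In
\emph{Setting~B}, we have $\alpha=0$ and any number of intervals, all on $M_1$;
here we put $\nu=1$. Instances without intervals can be treated in Setting~B.
In both settings the completion time of an operation is nondecreasing in its
starting time. For given machine orders, it is therefore best to start all
operations as early as possible.

\subsection{The algorithm}

Put $\mu=m$ for permutation schedules and $\mu=\nu$ for general schedules. Let
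\[
 L=\left\lceil\frac{6m(m+1)}{\varepsilon}\right\rceil,\qquad
 \delta=\frac1{4mL^2},\qquad w_j=\sum_{i=1}^m p_{ij}.
\]
Set $(a_j,b_j)=(p_{1j},p_{2j})$ if $\nu=2$, and $(a_j,b_j)=(p_{1j},0)$ if
$\nu=1$.

In Setting~A, put $\Delta=\OPT/L$; this number is used only in the analysis. In
Setting~B, let $C_0$ be the earliest time at which $M_1$ can finish all its
work, and put $\Delta=(C_0+P)/L$. We have $P\le m\,\OPT$, and in Setting~B also
$C_0\le\OPT\le C_0+P$. Hence in both settings
\begin{equation}\label{eq:delta}
 \OPT\le L\Delta,\qquad 6m\Delta\le\varepsilon\,\OPT,\qquad
 \delta P\le\frac{\Delta}{4L}.
\end{equation}

A label is a vector $\ell\in[4L]^m$, which places a job in \emph{batch}
$\ell_i$ of $M_i$ for each $i$. Its \emph{head} is $(\ell_1,\ldots,\ell_\mu)$.
A nonempty label set $\Lab$ is \emph{admissible} if its heads form a chain in
the coordinatewise order. It then has at most $4mL$ heads.

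A labeling $\lambda:\J\to\Lab$ defines a schedule $\sigma(\lambda)$. Machines
$M_1,\ldots,M_\mu$ order the jobs by their heads, breaking ties by Johnson
order. Every other machine $M_i$ orders them by $\ell_i$, breaking ties
arbitrarily. All operations start as early as possible. Each machine thus
processes its batches in increasing order. The cost of $\lambda$ is the vector
of its $D=4mL$ batch loads
\[
  \Lambda_{ik}(\lambda)=\sum_{j:\,\lambda(j)_i=k}p_{ij}.
\]

Given $\Lab$ and $\kappa\in\{0,\ldots,4L\}$, we define \emph{safe} labelings.

In Setting~A, the heads with $\ell_\nu\le\kappa$ form an initial part of the
chain. Number them as blocks $1,\ldots,K$, and give block $\infty$ to all other
labels. A labeling is safe if it is on time for the deadline $s$.
Theorem~\ref{thm:sequencing} computes a $\delta$-cover of the safe labelings.

In Setting~B, we use only $\kappa=\max_{\ell\in\Lab}\ell_1$. A labeling is safe
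if, for each $k<\kappa$, the load $\Lambda_{11}+\cdots+\Lambda_{1k}$ is at most
the available time of $M_1$ in $[0,k\Delta]$. This is a packing instance.
Resource $k$ has sizes $p_{1j}$ and is used by the labels with $\ell_1\le k$,
and labels with $\ell_1=\kappa$ are null. Theorem~\ref{thm:packing} computes a
$\delta$-cover.

\begin{algorithm}[ht]
\caption{Approximation scheme}
\label{alg:main}
\begin{algorithmic}[1]
\For{each admissible $\Lab\subseteq[4L]^m$ and each permitted $\kappa$}
  \State Compute a $\delta$-cover of the safe labelings.
  \State Build $\sigma(\lambda)$ for every $\lambda$ in the cover.
\EndFor
\State \Return the shortest schedule built.
\end{algorithmic}
\end{algorithm}

\subsection{The batches of an optimal schedule}

Fix an optimal schedule $\sigma^*$. We may assume that $M_1,\ldots,M_\mu$ use
the same order. This needs justification only for general schedules with
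$\nu=2$. There $M_1$ is always available, and it can be reordered by the
starting times on $M_2$ without delaying any operation on $M_2$.

Divide time into the windows $[(k-1)\Delta,k\Delta)$, $k\in[L]$. On each
machine, separate two consecutive operations of $\sigma^*$ if
\begin{itemize}[nosep]
\item they start in different windows, or
\item one of them is interrupted or is longer than $\Delta$, or
\item the machine is $M_\nu$ in Setting~A, and only the first of them is
complete by time $s$.
\end{itemize}
This produces at most $3L+1\le4L$ batches, numbered in order. A batch with more
than one operation spans at most $2\Delta$ time units. We make one exception:
on $M_1$ in Setting~B, batch $k$ instead consists of the operations that finish
in $((k-1)\Delta,k\Delta]$.

Let $\lambda^*$ label each job with its batch numbers, and let $\Lab^*$ be the
set of labels used. This set is admissible. In Setting~A, let $\kappa$ be the
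number of batches of $M_\nu$ that are complete by time $s$. For a nonempty
batch $k$ of $M_i$, let $S^*_{ik}$ and $C^*_{ik}$ be its starting and
completion times in $\sigma^*$.

\begin{lemma}\label{lem:batches}
Every $\ell\in\Lab^*$ satisfies
\begin{equation}\label{eq:link}
  C^*_{i-1,\ell_{i-1}}\le S^*_{i,\ell_i}+4\Delta\qquad(2\le i\le m).
\end{equation}
The cover computed for $\Lab^*$ and $\kappa$ contains a safe labeling $\lambda$
such that, for all $i$ and all $k'\le k$,
\begin{equation}\label{eq:loads}
 \sum_{g=k'}^{k}\Lambda_{ig}(\lambda)\le
 \sum_{g=k'}^{k}\Lambda_{ig}(\lambda^*)+\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Take a job $j$ with $\lambda^*(j)=\ell$. Its batch on $M_{i-1}$ ends at most
$2\Delta$ after $j$ leaves $M_{i-1}$. Its batch on $M_i$ begins at most
$2\Delta$ before $j$ starts on $M_i$. This proves~\eqref{eq:link}.

The labeling $\lambda^*$ is safe. In Setting~A this follows from
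Lemma~\ref{lem:sort}, and in Setting~B from the definition of the batches on
$M_1$. Hence the cover contains a labeling whose batch loads are each within
$\delta P\le\Delta/(4L)$ of those of $\lambda^*$. Summing over at most $4L$
batches gives~\eqref{eq:loads}.
\end{proof}

\subsection{Approximation guarantee}

\begin{theorem}\label{thm:guarantee}
In Settings A and B, Algorithm~\ref{alg:main} returns a schedule of makespan at
most $(1+\varepsilon)\OPT$. This holds for permutation schedules and for
general schedules.
\end{theorem}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:batches}. It uses only batches that are
nonempty in $\sigma^*$. We prove by induction on $i$ that, in
$\sigma(\lambda)$, every operation in batch $k$ of $M_i$ is complete by time
$C^*_{ik}+6i\Delta$. By~\eqref{eq:delta}, the case $i=m$ proves the theorem.

Put $E=(6i-2)\Delta$. By the induction hypothesis and~\eqref{eq:link}, all jobs
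of batch $k$ are ready for $M_i$ by time $S^*_{ik}+E$. For $i=1$ this is
trivial.

\smallskip\noindent\emph{Case 1: $i\ne\nu$.}
The machine is always available. By~\eqref{eq:loads}, batch $k$ is complete by
time
\begin{equation}\label{eq:plain}
 \max_{k'\le k}\Bigl\{S^*_{ik'}+E+\sum_{g=k'}^k\Lambda_{ig}(\lambda)\Bigr\}
 \le C^*_{ik}+E+\Delta .
\end{equation}

\smallskip\noindent\emph{Case 2: $i=1$ in Setting~B.}
By safety, a batch $k<\kappa$ is complete by time
$k\Delta\le C^*_{1k}+\Delta$. Batch $\kappa$ is complete by time
$C_0\le C^*_{1\kappa}$.

\smallskip\noindent\emph{Case 3: $i=\nu$ in Setting~A.}
The jobs in the batches $k\le\kappa$ of $M_\nu$ come first on
$M_1,\ldots,M_\nu$. By safety, they leave $M_\nu$ by time $s$. The interval
does not affect them, so~\eqref{eq:plain} holds for $k\le\kappa$. In
particular, for every $k'>\kappa$ they have left by time $S^*_{ik'}+E+\Delta$.

For the remaining batches, define
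\[
  \psi(x)=\max\{x,t\}-(1-\alpha)\max\{s-x,0\}.
\]
This function is nondecreasing and $1$-Lipschitz. Operations of total length
$y$, processed without voluntary idle time from time $x$ onward, are complete
by time $\max\{s,\psi(x)+y\}$. Indeed, if $x<s$, then at most one of them is
interrupted, and it loses at most $\alpha(s-x)$ units of work. Hence a batch
$k>\kappa$ is complete by time $s$ or by time
\begin{equation}\label{eq:after}
 \max_{\kappa<k'\le k}
 \Bigl\{\psi(S^*_{ik'}+E+\Delta)+\sum_{g=k'}^k\Lambda_{ig}(\lambda)\Bigr\}.
\end{equation}
In $\sigma^*$, a batch $k'>\kappa$ either starts at or after $t$ or consists of
the interrupted operation alone. In both cases
\[
 \psi(S^*_{ik'})+\sum_{g=k'}^k\Lambda_{ig}(\lambda^*)\le C^*_{ik}.
\]
By~\eqref{eq:loads}, the value~\eqref{eq:after} is at most
$C^*_{ik}+E+2\Delta=C^*_{ik}+6i\Delta$. Since also $s<C^*_{ik}$, the induction
is complete.
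\end{proof}

\begin{theorem}[Running time]\label{thm:time}
Algorithm~\ref{alg:main} runs in time $O^*(2^{\poly(m/\varepsilon)})$ for
permutation schedules and $O^*(2^{(m/\varepsilon)^{O(m)}})$ for general
schedules.
\end{theorem}

\begin{proof}
The parameters $K$, $C$, $D$, and $1/\delta$ are polynomial in
$m/\varepsilon$, and $|\Lab|\le(4L)^m$. One iteration therefore takes time
$O^*(2^{\poly(m/\varepsilon)})$. There are at most $2^{(4L)^m}$ label sets. For
permutation schedules an admissible set has at most $4mL$ labels, which leaves
$2^{\poly(m/\varepsilon)}$ sets.
\end{proof}

\begin{corollary}
For fixed $m\ge2$, minimizing the makespan of a flow shop without intervals,
subject to $M_2$ finishing by a given time $s$, has an EPTAS that never
violates this deadline. The deadline may equal the optimal makespan of the
first two machines.
\end{corollary}

\begin{proof}
Test feasibility by Johnson's rule. If the deadline can be met, the optimum is
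at most $P$. Place the interval $[s,s+2P]$ on $M_2$ and run
Algorithm~\ref{alg:main}. The result has makespan at most $2P$, so it does not
use $M_2$ after time $s$.
\end{proof}

\section{Lower bounds unless $\mathrm P=\mathrm{NP}$}
\label{sec:hard}

All reductions start from the NP-complete problem
\textsc{Partition}~\cite{GJ}. Given positive integers $x_1,\ldots,x_r$ with
even sum $2B$, one must decide whether they can be split into two
\emph{halves}, each of sum $B$. Each $x_j$ is represented by an \emph{item
job}.

\subsection{The remaining flow-shop patterns}

Part (i) of the next lemma is the standard reduction for three machines. Parts
(ii)--(iv) are variants of known arguments for two
intervals~\cite{Kubiak,BSS}. We give proofs that cover all the required values
of $\alpha$ and both kinds of schedules.

\begin{lemma}\label{lem:deadline}
In each of the following situations, it is NP-hard to decide whether $M_k$ can
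finish all its operations by a given time $s$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $k\ge3$, and there are no intervals;
\item $k=2$, and there is one interval, which lies on $M_2$ before $s$;
\item $k=2$, and there is one interval, which lies on $M_1$ before $s$;
\item $k=1$, $\alpha>0$, and there is one interval, which lies on $M_1$ before
$s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unspecified processing times equal $1$. In each case a YES instance yields a
permutation schedule without interruptions, and the converse argument applies
to general schedules.

(i) Put $\tau=m(r+1)$, and multiply $B$ and all $x_j$ by $\tau+1$. Item $j$ has
length $x_j$ on $M_2$. One anchor job has length $B$ on $M_1$ and on $M_3$. Let
$s=2B+\tau$. In a YES instance, place the anchor between the halves. A critical
path cannot contain both the anchor on $M_1$ and an item of the first half on
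$M_2$. Nor can it contain both the anchor on $M_3$ and an item of the second
half on $M_2$. Its length is thus at most $s$.

Conversely, if the deadline is met, the items on either side of the anchor on
$M_2$ have total length at most $B+\tau$. These totals and $B$ are multiples of
$\tau+1$, so both totals equal $B$.

(ii) On the first two machines, item $j$ has lengths $(2x_j,x_j)$. There are
two anchors $A=(1,4B)$ and $A'=(5B,4B)$. The interval is $[5B+1,7B+1]$, and
$s=12B+1$. In a YES instance, use the order $A$, first half, $A'$, second half.
The first half leaves $M_2$ at time $5B+1$, the anchor $A'$ arrives at time
$7B+1$, and $M_2$ finishes at time $s$.

Conversely, the load $10B$ of $M_2$ equals its available time in $[1,s]$. Thus
$M_2$ neither idles nor repeats work there, and $A$ is first on $M_1$. Let $y$
be the sum of $x_j$ over the items that precede $A'$ on $M_1$. Before time
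$5B+2y+1$, at most $4B+y$ units of work reach $M_2$. Its available time between
$1$ and that moment is $5B+\max\{0,2y-2B\}$. Hence
$y\ge B+\max\{0,2y-2B\}$, which forces $y=B$.

(iii) Exchange the first two processing times of every job in (ii), keep $s$,
and put the interval $[5B,7B]$ on $M_1$. If the deadline is met, $M_1$ finishes
by time $s-1$ and so repeats no work. On the first two machines, the reflection
$x\mapsto s-x$ turns such a schedule into a resumable schedule for (ii). It
also turns the schedule constructed in (ii) into one for the present instance.

(iv) Item $j$ has length $x_j$ on $M_1$, the interval is $[B,B+1]$, and
$s=2B+1$. The deadline leaves no room for idle time or repeated work. Since
$\alpha>0$, it can be met exactly when some set of items fills $[0,B]$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $m\ge2$, a rational $\alpha\in[0,1]$, and a pattern $h$. Consider
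$Fm\mid h,\alpha\mid C_{\max}$ with either permutation or general schedules.
The problem has an EPTAS if
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $h_1+h_2\le1$ and $h_i=0$ for all $i\ge3$, or
\item $\alpha=0$ and $h_i=0$ for all $i\ge2$.
\end{enumerate}
Otherwise, for every polynomial $q$, it has no polynomial-time
$2^{q(n)}$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
The positive part follows from Theorems~\ref{thm:guarantee}
and~\ref{thm:time}. If neither (a) nor (b) holds, then one of the following is
true: $h_k\ge1$ for some $k\ge3$; $h_2\ge2$; $h_1,h_2\ge1$; or $h_1\ge2$ and
$\alpha>0$. The pattern then allows the corresponding instance of
Lemma~\ref{lem:deadline} together with one more interval $[s,t]$ on $M_k$.

We may assume that $q$ has nonnegative integer coefficients. Take
$t=2^{q(n)}(s+P)$, which has polynomial encoding length. If the deadline can be
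met, then $\OPT\le s+P$, and a $2^{q(n)}$-approximation returns a makespan of
at most $t$. If it cannot, every schedule has makespan greater than $t$.
\end{proof}

\subsection{No PTAS for the three-machine open shop}

In an open shop, the operations of a job may be processed in any order, but
they may not overlap. Consider five anchor jobs, where $0$ denotes an absent
operation:
\[
 A_1=(2,16,2),\quad A_2=(4,0,12),\quad A_3=(3,3,3),\quad
 A_4=(1,1,3),\quad A_5=(1,0,0).
\]

\begin{lemma}\label{lem:rigid}
The anchors have exactly one schedule of makespan at most $20$ in which $M_1$
finishes by time $11$, namely
\[
\begin{array}{llllll}
M_1:& A_5\,[0,1],&A_4\,[1,2],&A_1\,[2,4],&A_2\,[4,8],&A_3\,[8,11];\\
M_2:& A_4\,[0,1],&A_3\,[1,4],&A_1\,[4,20];\\
M_3:& A_1\,[0,2],&A_4\,[2,5],&A_3\,[5,8],&A_2\,[8,20].
\end{array}
\]
\end{lemma}

\begin{proof}
The machine loads are $11$, $20$, and $20$, so no machine idles before it
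finishes. Job $A_1$ has total length $20$ and never waits. It visits $M_1$
before $M_2$, because of the deadline on $M_1$. If it began on $M_1$, it would
start on $M_2$ or $M_3$ at time $2$. However, no set of other operations on
either machine has total length $2$. Thus $A_1$ is scheduled as shown.

Job $A_2$ must visit $M_1$ first and leave it by time $8$. It does not fit into
$[0,2]$, so it is also scheduled as shown. On $M_1$, job $A_3$ must now take
$[8,11]$, leaving $[0,2]$ to $A_4$ and $A_5$.

Jobs $A_3$ and $A_4$ share $[0,4]$ on $M_2$ and $[2,8]$ on $M_3$. In either
order on $M_2$, job $A_3$ is there during $[2,3]$. Hence $A_4$ takes $[2,5]$ on
$M_3$. It must then take $[0,1]$ on $M_2$, and therefore $[1,2]$ on $M_1$.
\end{proof}

\begin{theorem}\label{thm:open}
Let $\alpha\in[0,1]$ and $\rho<21/20$ be constants. Unless
$\mathrm P=\mathrm{NP}$, makespan minimization in the three-machine open shop
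with one non-availability interval has no polynomial-time
$\rho$-approximation.
\end{theorem}

\begin{proof}
Choose an integer $N=O(B+r)$ with $N>2B$ and $\rho(20N+2B+2r+3)<21N$. Multiply
the anchor lengths by $N$, and then add $B$ to the operations of $A_4$ on $M_2$
and $M_3$. Item $j$ has length $x_j$ on $M_1$. Give length $1$ to the $2r+3$
operations that are still absent. The interval is $[11N+2B,21N]$ on $M_1$.

In a YES instance, keep the orders of Lemma~\ref{lem:rigid}. On $M_1$, insert
one half just before $A_4$ and the other just before $A_3$. Then $M_1$ can work
without a break until time $11N+2B$. The operations on $M_2$ start at times
$0$, $N+B$, and $4N+B$. Those on $M_3$ start at times $0$, $2N+B$, $5N+2B$, and
$8N+2B$. Append the added unit operations one at a time; none of them is on
$M_1$. The makespan is at most $20N+2B+2r+3$.

Conversely, take a schedule of makespan less than $21N$. Machine $M_1$ must
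finish by time $11N+2B<12N$, so it never idles before then. Delete the items
and the added unit operations, undo the two additions of $B$, and start every
operation as early as the existing machine and job orders allow. All completion
times become multiples of $N$. The makespan is then at most $20N$, and $M_1$
finishes by time $11N$. Hence the anchors had the orders of
Lemma~\ref{lem:rigid}.

Return to the given schedule. Let $y_1$ be the item load before $A_4$ on $M_1$,
and let $y_2$ be the item load between $A_4$ and $A_3$. Job $A_4$ visits $M_2$
before $M_1$, so $N+y_1\ge N+B$. Between their operations on $M_1$, both $A_4$
and $A_3$ are processed on $M_3$, so $6N+y_2\ge6N+B$. Since $y_1+y_2\le2B$, we
obtain $y_1=B$.

Thus a $\rho$-approximation returns a makespan below $21N$ exactly on YES
instances.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A long interval acts as a hard deadline, so any approximation algorithm must be
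able to decide whether that deadline can be met. Theorem~\ref{thm:dichotomy}
shows that, for flow-shop patterns, this is the only obstacle. The reason is
Lemma~\ref{lem:excess}. Each job has a home to which it can move without
closing any slot, and moving a set of small weight creates enough slack for
rounding in all ranges at once. In the open-shop construction no such home
exists. The items must fill two separate gaps, and moving one item out of
either gap causes the deadline to be missed.

Some questions are left open. The dependence of our running times on
$\varepsilon$ is large, and we have not tried to optimize it. The ratio
$2^{\poly(n)}$ in Theorem~\ref{thm:dichotomy} relies on a very long interval,
and a finer classification might take interval lengths into account. We also do
not know the best ratio for the three-machine open shop with one interval.

\section{Conclusion}
\label{sec:conclusion}

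For every fixed number of machines and every fixed repetition fraction, we
determined which patterns of non-availability intervals allow the flow-shop
makespan to be approximated, assuming $\mathrm P\ne\mathrm{NP}$. Each pattern
either has an EPTAS or admits no ratio $2^{\poly(n)}$. A single interval is on
the tractable side exactly when it lies on one of the first two machines. In
the open shop, a single interval already excludes a PTAS on three machines.

\end{document}
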